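# Sparse Sessa: How Many Routes Does Power-Law Memory Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sessa places attention inside a feedback solve. With uniform routing and gain $\gamma\in(0,1)$, the influence of the first token on position $t$ has order $t^{\gamma-1}$, an effect attributed to the many paths of dense attention. We ask how many routes this power law needs.

On exchangeable tokens, every routing rule that ignores position has exactly the uniform kernel as its mean, so the question concerns typical influence. Suppose that each token reads $k$ earlier states, and that on average $O((\log n)^a)$ of the first $n$ tokens are ever read again. We prove that the power law can hold typically if and only if
$$a>1\qquad\text{and}\qquad \big((a+1)\gamma-1\big)\,k^{1/a}>a\,\gamma^{1+1/a}.$$
Without the second restriction, the condition is $k>\gamma e^{1/\gamma-1}$, so two routes per token suffice once $\gamma>0.3733\ldots$ Top-$k$ attention with independent Gaussian queries and keys in dimension $d$ attains the threshold with $a=(d-1)/2$, and therefore needs $d\ge4$. We also determine the decay below the threshold.

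## 1 Introduction

A sequence mixer can pass information along one direct edge, along a chain, or along many paths at once. Sessa (Horbatko, 2026) takes the third option by solving a triangular system whose coefficients are attention weights. Its basic memory guarantee is a power-law tail, which decays more slowly than the $1/t$ dilution of a diffuse attention layer.

That guarantee has two parts. An upper bound holds when all weights in row $t$ are $O(1/t)$ and the gain is small enough. A matching lower bound holds when the weights are exactly uniform. In both cases token $t$ reads order $t$ earlier states. This leaves open **how much route diversity the power law actually requires**.

Sessa's feedback attention carries no positional encoding, and this makes the question exactly solvable for tokens in random order. Two resources matter: the number of states that one token reads, and the number of old tokens that remain in use. A constant amount of the first and a polylogarithmic amount of the second suffice, and we find the exact trade-off between them.

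The closest earlier result is due to Devroye and Janson (2011). They show that when every vertex chooses $k$ uniform earlier parents, the distance from vertex $t$ to the root is asymptotic to $\gamma_k\log t$, where $\gamma_k\log(ek/\gamma_k)=1$. Clifford and Stirzaker (2019) analyze Ulam's adding process, which counts the paths in that graph for $k=2$. Our routes may depend on content, and the distance asymptotic becomes a corollary. On the architectural side, Fagnou et al. (2024) use a related attention resolvent, and Gupta et al. (2021) study top-$k$ attention.

We borrow several ideas from directed polymers. Entropy thresholds and freezing are classical on trees (Kahane and Peyrière, 1976; Derrida and Spohn, 1988). The comparison between a partition function and the overlap of two paths comes from Carmona and Hu (2002) and Comets, Shiga and Yoshida (2003). Our Gaussian threshold parallels the moment threshold $1+2/D$ for heavy-tailed lattice polymers (Viveros, 2021), with $D=d-1$. Those models have independent environments, whereas attention rows share their keys. We replace independence by backwards analysis (Seidel, 1993) and by drift estimates for the entropies of the routing distribution.

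The results fall into four groups.

- **Mean kernel.** The uniform-routing formula holds in expectation for every position-free rule (Theorem 1).
- **Impossibility.** Below the threshold, every such rule loses the power law (Theorem 4).
- **Phase diagram.** Sampled attention and top-$k$ attention attain the threshold, and we find their decay in all three phases (Theorem 7).
- **Dense heads.** Every diffuse head typically has influence of order $t^{\gamma-1}$, with no subcriticality assumption (Corollary 6).

## 2 Background

### 2.1 The feedback solve

Let $\alpha$ be strictly lower triangular, with each row $\alpha_m$, $m\ge1$, a probability vector on $\{0,\dots,m-1\}$. Fix a constant gain $\gamma\in(0,1)$ and put $\beta=1-\gamma$. The mixer solves $(I-\gamma\alpha)s=f$. Its fixed-routing Jacobian is $K=(I-\gamma\alpha)^{-1}$, so for $\tau<t$,
$$K_{t,\tau}=\sum_{r\ge1}\ \sum_{t=i_0>\dots>i_r=\tau}\gamma^r\,\alpha_{i_0,i_1}\cdots\alpha_{i_{r-1},i_r}.$$
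For uniform rows, Horbatko (2026, Appendix F) computes
$$K^{\rm unif}_{t,\tau}=\gamma\,\frac{\Gamma(\tau+1)}{\Gamma(\tau+1+\gamma)}\,\frac{\Gamma(t+\gamma)}{\Gamma(t+1)},\qquad\text{so}\quad K^{\rm unif}_{t,0}\asymp t^{-\beta}.\tag{1}$$

### 2.2 Typical influence

**Definition 1 (Preserving the tail).** For random routing, set $W_t=K_{t,0}/K^{\rm unif}_{t,0}$. The routing *preserves the tail* if $\log W_t$ is bounded in probability. It *loses the tail* if $W_t\to0$ in probability.

The total influence of any fixed initial block of tokens is within a constant factor of $K_{t,0}$ (Appendix A). The results therefore also describe bounded source families.

**Notation.** Limits of random variables, including $o(1)$ terms, are in probability. Positive constants $c,C$ may depend on the fixed parameters of the model, but not on $n$ or $t$. Shannon entropy, in nats, is written $H$.

## 3 Model Architecture

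### 3.1 Position-free routing

Throughout, the tokens $x_0,\dots,x_t$ are exchangeable. They may be i.i.d., or an arbitrary text in uniformly random order. We attach an independent uniform label in $[0,1]$ to each token, so that tokens are distinct, and write $S_m=\{x_0,\dots,x_{m-1}\}$. We view $\alpha_m$ as a probability vector on this unordered set.

**Definition 2 (Position-free rule).** A rule assigns to each triple $(m,x,S)$ with $|S|=m$ a law on probability vectors on $S$. Given the tokens, the rows are drawn independently, with $\alpha_m$ drawn from the law for $(m,x_m,S_m)$.

Sessa's feedback softmax is a deterministic rule of this kind for every choice of weights. So are its top-$k$ and length-scaled variants.

### 3.2 Routing budgets

A token of $S_n$ is *live at time $n$* if some row $\alpha_m$ with $n\le m\le t$ gives it positive weight. Let $N_n$ be the number of live tokens. These are the tokens that a cache cannot yet evict.

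**Definition 3 (Budget).** Let $2\le k\le\infty$ and $0<a\le\infty$. A rule has *budget $(k,a)$* if every row has at most $k$ nonzero entries and $\mathbb EN_n\le C(\log n)^a$ for $2\le n\le t$. The value $\infty$ removes the corresponding constraint.

### 3.3 Four sparse heads

Fix a finite $k\ge2$. Appendix D verifies the budgets below.

**(A) Sampled head, $a=\infty$.** Start from any deterministic rule with $\alpha_{m,j}\le c_2/m$. Replace each row by the empirical distribution of $k$ independent draws from it.

**(B) Sampled cache, any finite $a$.** Let $b_m\in(0,1]$ be nonincreasing and equal to $(\log m)^a/m$ for large $m$. The cache at time $m$ contains the tokens of $S_m$ with label at most $b_m$, together with the token of least label. Row $m$ is the empirical distribution of $k$ independent uniform draws from the cache.

**(C) Normalized top-$k$ head, $a=\infty$.** Keys and queries are independent and uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$. Row $m$ is the softmax, at a fixed temperature, of its $\min(k,m)$ largest query–key inner products.

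**(D) Gaussian top-$k$ head, $a=(d-1)/2$.** This is (C) with standard Gaussian keys and queries.

In (C) and (D) we regard the keys as the tokens and the queries as the randomness of the rule. This situation arises when the two feedback projections read independent blocks of the mixer input.

## 4 Theory

We proceed in four steps:

1. the mean kernel;
2. the relation between typical influence and route overlap;
3. opposite bounds on the overlap;
4. the phase diagram.

### 4.1 The mean kernel

For $1\le n\le t$ and $v\in S_n$, let $Z_n(v)$ be the total weight of the paths from $t$ that are stopped on first entering $S_n$ and enter it at $v$. Each hop has weight $\gamma\alpha_{i,j}$. Thus $K_{t,\tau}=Z_{\tau+1}(x_\tau)$, and
$$Z_t=\gamma\alpha_t,\qquad Z_{n-1}(v)=Z_n(v)+\gamma Z_n(x_{n-1})\,\alpha_{n-1}(v)\quad(v\in S_{n-1}).\tag{2}$$

**Theorem 1 (Universal mean kernel).** For every position-free rule and all $\tau<t$,
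$$\mathbb EK_{t,\tau}=K^{\rm unif}_{t,\tau}.$$

*Proof sketch.* Reveal the order of the tokens backwards. At step $n$, a uniform element of $S_n$ is removed and a fraction $\beta$ of its mass disappears. See Appendix A. ∎

The mean therefore cannot distinguish dense attention from attention to a single token.

### 4.2 Route overlap

Define
$$\pi_n=\frac{Z_n}{\|Z_n\|_1},\qquad I_n=\|\pi_n\|_2^2,\qquad \Theta_t=\sum_{n=2}^t\frac{I_n}{n}.$$
Here $I_n$ is the probability that two paths, drawn independently in proportion to their weights, enter $S_n$ at the same token.

**Lemma 2 (Overlap controls influence).** Every position-free rule satisfies
$$\mathbb E|\log W_t|\le C(1+\mathbb E\Theta_t).$$
If $\Theta_t\to\infty$, then $\mathbb P(-\log W_t\ge c\,\Theta_t)\to1$.

*Proof sketch.* The ratio $W_t$ is the terminal value of a multiplicative martingale. The conditional variances of its relative increments are comparable to $(I_n-1/n)/n$. See Appendix A. ∎

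### 4.3 Impossibility below the threshold

The first obstruction does not require sparsity.

**Proposition 3 (Entropy obstruction).** If every row law of a position-free rule has mean entropy at most
$$h(\gamma)=\log\gamma+\frac1\gamma-1,$$
then the rule loses the tail.

*Proof sketch.* The entropy of $\pi_n$ cannot grow on average without accumulating overlap. Low entropy also forces overlap. See Appendix B.1. ∎

For finite $k$, let $\gamma_k\in(0,1)$ be the unique solution of $\gamma_k\log(ek/\gamma_k)=1$. Then
$$\gamma>\gamma_k\iff \log k>h(\gamma)\iff k>\gamma e^{1/\gamma-1}.$$
Define
$$\Lambda(p)=\gamma^pk^{1-p}+p\beta-1.$$
This function is convex, with $\Lambda(1)=0$ and $\Lambda'(1)=1-\gamma\log(ek/\gamma)$. It is therefore negative just to the right of $1$ exactly when $\gamma>\gamma_k$. For $k=\infty$, put $\gamma_k=0$ and $\Lambda(p)=p\beta-1$.

When $\gamma>\gamma_k$, set
$$p_*=\sup\{p\in(1,2]:\Lambda(p)<0\},\qquad \zeta=1-a(p_*-1),\tag{3}$$
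with $\zeta=-\infty$ if $a=\infty$.

**Theorem 4 (Budget obstruction).** Consider any position-free rule with budget $(k,a)$.

1. If $\gamma\le\gamma_k$, the tail is lost, and $t^{\gamma_k\log(k/\gamma)}K_{t,0}$ is bounded in probability.
2. If $\gamma>\gamma_k$ and $\zeta\ge0$, the tail is lost, and $-\log W_t\ge(\log t)^{\zeta-o(1)}$.

*Proof sketch.* Part 1 combines Proposition 3 with a fractional moment. For part 2, the bounded quantity $\|\pi_n\|_p^p$ has an upward drift when $p>p_*$, and only overlap can offset it. A small live set keeps that drift large. See Appendices B.2 and B.3. ∎

### 4.4 A criterion for preserving the tail

For $u\in S_n$, let $\alpha^u$ be a row drawn from the law for $(n-1,u,S_n\setminus\{u\})$. Write $\mathbb E_u$ for expectation over this draw alone.

**Proposition 5 (Overlap bound).** Let $p\in(1,2]$ and $\phi\in(0,1]$ satisfy $\gamma^p\phi+p\beta<1$. Put
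$$e_n=\max_{u\in S_n}\|\mathbb E_u\alpha^u\|_p^p+\mathbf 1\Big[\max_{u\in S_n}\mathbb E_u\|\alpha^u\|_p^p>\phi\Big].$$
Then
$$\mathbb E\Theta_t\le C\Big(1+\sum_{n=2}^t\frac{\mathbb Ee_n}{n}\Big).$$

*Proof sketch.* Apart from the effect of merging routes, $\log\|\pi_n\|_p^p$ has a uniformly negative drift from every state. This follows from majorization. The quantity $e_n$ controls the merging. See Appendix C. ∎

**Corollary 6 (Dense heads).** Every position-free rule with $\alpha_{m,j}\le c_2/m$ preserves the tail, for all $\gamma\in(0,1)$ and $c_2<\infty$.

*Proof.* Take $1<p<\min(2,1/\beta)$ and $\phi$ small. Then $e_n=O(n^{1-p})$. Apply Proposition 5 and Lemma 2. ∎

For arbitrary input order, Horbatko (2026, Theorem 8) gives the upper bound $O(t^{\gamma c_2-1})$ provided that $\gamma c_2<1$. In random order, Corollary 6 gives the exact order, and the exponent does not depend on $c_2$.

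### 4.5 The phase diagram

**Theorem 7 (Sharp memory law for sparse feedback).** Consider any of the heads (A)–(D), with its budget $(k,a)$.

1. If $\gamma>\gamma_k$ and $\zeta<0$, the tail is preserved. Moreover, $\sup_t\mathbb E|\log W_t|<\infty$.
2. If $\gamma>\gamma_k$ and $\zeta\ge0$, the tail is lost, and
$$K_{t,0}=t^{\gamma-1}\exp\!\big(-(\log t)^{\zeta+o(1)}\big).$$
3. If $\gamma\le\gamma_k$, the tail is lost, and
$$K_{t,0}=t^{-\gamma_k\log(k/\gamma)+o(1)}.$$

*Proof sketch.* For these heads, Proposition 5 matches Theorem 4 as $p\uparrow p_*$. Convexity in $\log\gamma$ then supplies the lower bound in part 3. See Appendices D and E. ∎

By Theorem 4, no position-free rule with the same budget improves these thresholds or exponents.

**Corollary 8 (Exact trade-off).** For finite $k$ and $a$, some position-free rule with budget $(k,a)$ preserves the tail if and only if
$$a>1\qquad\text{and}\qquad\big((a+1)\gamma-1\big)k^{1/a}>a\gamma^{1+1/a}.\tag{4}$$
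In addition:

1. **Sampled and normalized heads** preserve the tail if and only if $k>\gamma e^{1/\gamma-1}$.
2. **Gaussian heads** preserve it if and only if $d\ge4$ and
$$\big((d+1)\gamma-2\big)\,k^{2/(d-1)}>(d-1)\,\gamma^{(d+1)/(d-1)}.$$
3. **With unrestricted rows**, it can be preserved with $O((\log n)^a)$ live tokens if and only if $a>\max\{1,(1-\gamma)/\gamma\}$.

*Proof.* Condition (4) says that $1+1/a<2$ and $\Lambda(1+1/a)<0$. By convexity, this is equivalent to $\gamma>\gamma_k$ and $\zeta<0$. Theorems 4 and 7 give the first assertion and items 1 and 2. For item 3, Theorem 4 applies with $p_*=\min(2,1/\beta)$. Conversely, the stated inequality implies (4) for large finite $k$. ∎

For example, with $k=2$ and $d=4$, the critical gain is about $0.373$ for normalized keys and about $0.532$ for Gaussian keys.

**Corollary 9 (Shortest routes).** For each of the heads (A)–(D), the least number $D_t$ of hops from $t$ to $0$ satisfies $D_t/\log t\to\gamma_k$.

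The proof is in Appendix E. Head (A) with uniform rows is the model of Devroye and Janson (2011), and in that case the statement is theirs.

## 5 Discussion

The power law does need multiple routes, but it needs few. Diffuse rows have entropy about $\log t$, whereas the critical entropy is the constant $h(\gamma)$. Once the rows are sparse, the solve on $T$ tokens takes $O(kT)$ vector operations. If the logits of a softmax head lie in a known interval of length $\Delta$, rejection sampling produces each draw in (A) with at most $e^\Delta$ expected logit evaluations. The feedback branch then runs in expected linear time.

The geometry of the keys imposes a separate constraint. Gaussian top-$k$ attention keeps returning to a few extreme keys, so its routes merge. When $d\le3$ or $\gamma\le2/(d+1)$, no finite $k$ preserves the tail. Normalizing the keys removes this obstruction in every dimension $d\ge2$.

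The results concern the fixed-routing Jacobian of one layer, with constant positive gain and exchangeable inputs. They are asymptotic at fixed dimension and make no claim about trained models on naturally ordered text. The obstructions allow queries to depend on keys, but the positive results for top-$k$ heads use independence. We do not determine the threshold for tied queries and keys.

# Appendix

## A The backward process

Fix $t$, and let $\mathcal G_n$ be generated by the set $S_n$, the tokens $x_n,\dots,x_t$ and the rows $\alpha_n,\dots,\alpha_t$. These σ-fields increase as $n$ decreases, and $Z_n$ is $\mathcal G_n$-measurable.

Permuting the first $n$ tokens changes neither the law of the tokens nor the conditional law of $\alpha_n,\dots,\alpha_t$. Hence, given $\mathcal G_n$, the order of $S_n$ is uniform. Given also $x_{n-1}=u$, the row $\alpha_{n-1}$ is distributed as $\alpha^u$. For $\mathcal G_{n-1}$-measurable $Y$, we may therefore write
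$$\mathbb E[Y\mid\mathcal G_n]=\frac1n\sum_{u\in S_n}\mathbb E_uY.$$

Abbreviate $\pi_u=\pi_n(u)$ and $z_n=\|Z_n\|_1$. When $x_{n-1}=u$, equation (2) gives
$$z_{n-1}=z_n(1-\beta\pi_u),\qquad \pi_{n-1}(v)=\frac{\pi_v+\gamma\pi_u\alpha^u_v}{1-\beta\pi_u}\quad(v\ne u).\tag{5}$$
In particular, $K_{t,\tau}\le z_{\tau+1}\le\gamma^{-\tau}z_1=\gamma^{-\tau}K_{t,0}$. This proves the remark after Definition 1.

**Proof of Theorem 1.** We have $z_t=\gamma$ and $\mathbb E[z_{n-1}\mid\mathcal G_n]=(1-\beta/n)z_n$. Given $\mathcal G_{\tau+1}$, the token $x_\tau$ is uniform on $S_{\tau+1}$. Thus
$$\mathbb EK_{t,\tau}=\frac{\mathbb Ez_{\tau+1}}{\tau+1}=\frac{\gamma}{\tau+1}\prod_{n=\tau+2}^t\frac{n-1+\gamma}{n},$$
which equals (1). ∎

**Proof of Lemma 2.** By (5),
$$W_t=\prod_{n=2}^t(1+\xi_n),\qquad 1+\xi_n=\frac{1-\beta\pi_n(x_{n-1})}{1-\beta/n}\in[\gamma,2].$$
Furthermore,
$$\mathbb E[\xi_n\mid\mathcal G_n]=0,\qquad \mathbb E[\xi_n^2\mid\mathcal G_n]=\frac{\beta^2}{(1-\beta/n)^2}\cdot\frac{I_n-1/n}{n}.$$
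On $[\gamma-1,1]$, both $\xi-\log(1+\xi)$ and $\log^2(1+\xi)$ are comparable to $\xi^2$. Since $\sum_{n\ge2}n^{-2}<1$, the Doob decomposition takes the form
$$-\log W_t=A+M,\qquad c(\Theta_t-1)\le A\le C\Theta_t,$$
where $M$ is a sum of martingale differences with conditional variances at most $CI_n/n$. The first assertion follows because $\mathbb E(\log W_t)_+\le\mathbb EW_t=1$.

For $b>0$, keep only the differences whose index satisfies the $\mathcal G_n$-measurable condition $\sum_{m=n}^tI_m/m\le2b$. Their sum has variance at most $Cb$ and equals $M$ on $\{\Theta_t\le2b\}$. Chebyshev's inequality gives
$$\mathbb P\big(|M|>\varepsilon\Theta_t,\ b\le\Theta_t\le2b\big)\le\frac{C}{\varepsilon^2b}.$$
Sum this over $b=2^jb_0$, $j\ge0$, and let $b_0\to\infty$. If $\Theta_t\to\infty$, it follows that $M/\Theta_t\to0$. This proves the second assertion. ∎

## B Proofs for Section 4.3

### B.1 Proof of Proposition 3

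Write $H_n=H(\pi_n)$ and $x=\pi_u$. By (5), $\pi_{n-1}$ is obtained by merging atoms of the probability vector with entries $\pi_v/(1-\beta x)$ and $\gamma x\alpha^u_v/(1-\beta x)$, for $v\neq u$. Merging cannot increase entropy, so
$$H_{n-1}\le\log(1-\beta x)+\frac{H_n+\beta x\log x+\gamma x\,\big(H(\alpha^u)-\log\gamma\big)}{1-\beta x}.$$
The hypothesis says that $\gamma(\mathbb E_uH(\alpha^u)-\log\gamma)\le\beta$. Therefore
$$\begin{aligned}
\mathbb E_uH_{n-1}-H_n&\le-\beta x+\frac{\beta x\,(H_n+\log x+1)}{1-\beta x}\\
&\le\beta x\,(H_n+\log x)+\gamma^{-1}x^2(1+H_n).
\end{aligned}$$
The first term on the last line sums to zero over $u$. Hence
$$\mathbb E[1+H_{n-1}\mid\mathcal G_n]\le(1+H_n)\Big(1+\frac{I_n}{\gamma n}\Big).$$
It follows that $(1+H_n)\exp(-\gamma^{-1}\sum_{m=n+1}^tI_m/m)$ is a supermartingale as $n$ decreases. Since $\pi_t=\alpha_t$,
$$\mathbb E[H_n;\ \Theta_t\le b]\le(1+h(\gamma))\,e^{b/\gamma}.$$

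Put $L=\sum_{n=2}^t1/n$. Jensen's inequality gives $I_n\ge e^{-H_n}$. A second application shows that $L^{-1}\sum_{n=2}^tH_n/n\ge\log(L/b)$ on $\{\Theta_t\le b\}$. Consequently
$$\mathbb P(\Theta_t\le b)\,\log(L/b)\le(1+h(\gamma))\,e^{b/\gamma}.$$
Thus $\Theta_t\to\infty$, and Lemma 2 completes the proof. ∎

### B.2 Proof of Theorem 4, part 1

Every row has entropy at most $\log k\le h(\gamma)$, so the tail is lost by Proposition 3.

Choose
$$p=\frac{\log(k/\gamma_k)}{\log(k/\gamma)}\in(0,1],\qquad\text{so that}\quad\gamma^pk^{1-p}=\gamma_k.$$
Let $V_n=\sum_vZ_n(v)^p$. The function $x^p$ is subadditive, and each row satisfies $\sum_v\alpha_v^p\le k^{1-p}$. Hence (2) gives
$$V_t\le\gamma_k,\qquad\mathbb E[V_{n-1}\mid\mathcal G_n]\le\Big(1-\frac{1-\gamma_k}{n}\Big)V_n.$$
So $\mathbb EK_{t,0}^p=\mathbb EV_1\le Ct^{-(1-\gamma_k)}$. The definition of $\gamma_k$ gives $(1-\gamma_k)/p=\gamma_k\log(k/\gamma)$. Markov's inequality now proves the claim. ∎

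### B.3 Proof of Theorem 4, part 2

**Step 1: a lower drift bound.** For $p\in(1,2]$, put $R_n(p)=\|\pi_n\|_p^p$ and $\theta=1-\gamma^pk^{1-p}$, with $\theta=1$ if $k=\infty$. Now $x^p$ is superadditive and $\|\alpha^u\|_p^p\ge k^{1-p}$. By (5),
$$R_{n-1}(p)\ge\big(R_n(p)-\theta\pi_u^p\big)(1+p\beta\pi_u).$$
Average over $u$ and use $\sum_u\pi_u^{p+1}\le I_n$ to get
$$\mathbb E[R_{n-1}(p)\mid\mathcal G_n]-R_n(p)\ge\frac{\Lambda(p)R_n(p)-2I_n}{n}.\tag{6}$$

**Step 2: stopping.** Suppose first that $p_*<2$, so that $\Lambda(p_*)=0<\Lambda'(p_*)$. Set
$$p_n=\min\Big\{2,\ p_*+\frac1{\log\log(n+2)}\Big\},\qquad\lambda_n=\Lambda(p_n)>0.$$
On $[p_*,2]$ we have $|\partial_pR_n(p)|\le1/(p_*-1)$. The sequence $p_n$ is monotone, so replacing $R_{n-1}(p_n)$ by $R_{n-1}(p_{n-1})$ at every step has bounded total cost.

Apply (6) with $p=p_n$. Multiply by the $\mathcal G_n$-measurable indicator of $\sum_{m=n}^tI_m/m\le b$, take expectations, and sum over $n$. The selected indices form an interval ending at $t$, so the increments of $R_n(p_n)\in[0,1]$ telescope. This yields
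$$\mathbb E\Big[\sum_{n=2}^t\frac{\lambda_nR_n(p_n)}{n};\ \Theta_t\le b\Big]\le C+2b.\tag{7}$$
If $p_*=2$, set $p_n=2$ and $\lambda_n=1$ instead. The sum in (7) is then $\Theta_t$, so (7) still holds.

**Step 3: live tokens.** Put
$$\ell_n=(\log(n+1))^a,\qquad w_n=\frac{\lambda_n\ell_n^{1-p_n}}{n},\qquad s_t=\sum_{n=2}^tw_n.$$
In both cases, for large $n$,
$$w_n\ge\frac{c\,(\log n)^{\zeta-1}}{n\log\log n}.$$
Since $\zeta\ge0$, we have $s_t\to\infty$ and $s_t\ge(\log t)^{\zeta-o(1)}$.

Let $\omega\ge1$. The budget gives $\mathbb P(N_n>\omega\ell_n)\le C/\omega$. So, except with probability $C/\omega$, the indices with $N_n\le\omega\ell_n$ carry at least half of the weight $s_t$. The vector $\pi_n$ is supported on live tokens, so at these indices
$$R_n(p_n)\ge N_n^{1-p_n}\ge\ell_n^{1-p_n}/\omega.$$
Together with (7), this gives
$$\mathbb P(\Theta_t\le b)\le\frac C\omega+\frac{2\omega(C+2b)}{s_t}.$$
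Thus $\mathbb P(\Theta_t\le b)\to0$ whenever $1+b=o(s_t)$. Lemma 2 gives both conclusions. ∎

## C Proof of Proposition 5

Write
$$R_n=\|\pi_n\|_p^p,\qquad\theta=1-\gamma^p\phi\in(p\beta,1),\qquad\eta=\theta-p\beta>0.$$
Fix $n$ and abbreviate $R=R_n$. We will find a constant $\delta\in(0,1]$ such that
$$\mathcal D:=\sum_{u\in S_n}\Big(\mathbb E_u\log(\delta+R_{n-1})-\log(\delta+R)\Big)\le-\frac\eta8R+Ce_n.\tag{8}$$
This suffices. Indeed, $\mathcal D/n$ is the conditional drift of the bounded process $\log(\delta+R_n)$. Taking expectations and summing bounds $\sum_n\mathbb ER_n/n$ as required, and $I_n\le R_n$.

**Step 1: one update.** For $x,y\ge0$ and $1<p\le2$, we have $(x+y)^p\le x^p+px^{p-1}y+y^p$. Equation (5) and Hölder's inequality therefore give
$$\mathbb E_uR_{n-1}\le\frac{R-\big(1-\gamma^p\,\mathbb E_u\|\alpha^u\|_p^p\big)\pi_u^p+2\pi_uR^{1-1/p}e_n^{1/p}}{(1-\beta\pi_u)^p}.\tag{9}$$
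The right side is at most $R+C\pi_u(R+e_n)$. By concavity of the logarithm, $\mathcal D\le C(R+e_n)/\delta$.

Put $\varepsilon=\eta(1-\theta)/2$. If $e_n>(\varepsilon/2)^pR$, the last bound already implies (8). Assume from now on that $e_n\le(\varepsilon/2)^pR$. Then $e_n<1$, so the indicator in its definition vanishes. With $\nu_u=\pi_u^p/R$, inequality (9) becomes
$$\mathbb E_uR_{n-1}\le R\,r_u,\qquad r_u=\frac{1-\theta\nu_u+\varepsilon\pi_u}{(1-\beta\pi_u)^p}.$$
Note that $r_u\ge1-\theta$ and $\sum_u|r_u-1|\le C$. Expanding $(1-\beta\pi_u)^{-p}=1+p\beta\pi_u+O(\pi_u^2)$, and using that this factor is at least $1$, gives
$$\sum_u(r_u-1)\le-\theta+\varepsilon+p\beta+C_0I_n\le-\frac\eta2+C_0R.\tag{10}$$

**Step 2: majorization.** The vectors $\nu$ and $\pi$ both sum to one, and $\nu_u/\pi_u$ increases with $\pi_u$. Hence $\nu$ majorizes $\pi$. Apply Karamata's inequality to the concave function $\log(1-\theta x)$, and then Bernoulli's inequality with exponent $\theta/\beta\ge1$:
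$$\sum_u\log(1-\theta\nu_u)\le\sum_u\log(1-\theta\pi_u)\le\frac\theta\beta\sum_u\log(1-\beta\pi_u).$$
Since $\theta/\beta>p$ and $\sum_u\log(1-\beta\pi_u)\le-\beta$,
$$\sum_u\log r_u\le\Big(\frac\theta\beta-p\Big)\sum_u\log(1-\beta\pi_u)+\frac{\varepsilon}{1-\theta}\le-\frac\eta2.\tag{11}$$

**Step 3: combining the estimates.** Let $\lambda=R/(\delta+R)$ and $R_0=\eta/(4C_0)$. Jensen's inequality gives
$$\mathcal D\le\sum_u\log\big(1+\lambda(r_u-1)\big).$$
If $R\le R_0$, then (10) gives $\mathcal D\le-\lambda\eta/4\le-\eta R/8$.

If $R>R_0$, use instead
$$\log\big(1+\lambda(r_u-1)\big)\le\log r_u+\frac{(1-\lambda)\,|r_u-1|}{1-\theta}.$$
By (11), $\mathcal D\le-\eta/2+C\delta/R_0$, with $C$ independent of $\delta$. Choose $\delta$ so that this is at most $-\eta/4$. Since $R\le1$, (8) holds in every case. ∎

## D Estimates for the four heads

**Lemma D.1.** The heads (A)–(D) have the budgets stated in Section 3.3. For every $p\in(1,2]$ and $\phi\in(k^{1-p},1]$,
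$$\mathbb Ee_n\le\begin{cases}Cn^{-c}&\text{for (A) and (C)},\\ C(\log n)^{-a(p-1)}&\text{for (B) and (D)}.\end{cases}$$

Since $e_n\le2$, it suffices to treat large $n$.

### D.1 Sampled heads

Let $\alpha$ be the empirical distribution of $k$ independent draws from a probability vector with entries at most $\omega$. A repeated draw has probability at most $k^2\omega$, so
$$\|\mathbb E\alpha\|_p^p\le\omega^{p-1},\qquad\mathbb E\|\alpha\|_p^p\le k^{1-p}+k^2\omega.\tag{12}$$
For (A), take $\omega=c_2/(n-1)$.

For (B), every token that is live at time $n$ lies in the cache at time $n$. Hence $\mathbb EN_n\le1+nb_n$. By a binomial tail bound, except with probability $C\exp(-c(\log n)^a)$, every row $\alpha^u$ samples from at least $\frac12(\log n)^a$ tokens. Apply (12) with $\omega=2(\log n)^{-a}$.

### D.2 Reduction to two queries

For (C) and (D), let $\alpha(q,S)$ be the row produced by query $q$ on key set $S$. Define
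$$\bar\alpha=\mathbb E_q\,\alpha(q,S_n),\qquad\chi_n=\mathbb E\|\bar\alpha\|_2^2,\qquad F(S)=\mathbb E_q\|\alpha(q,S)\|_p^p.$$
Deleting a key $u$ cannot decrease the weight of any other key. Therefore
$$\|\alpha(q,S_n\setminus\{u\})-\alpha(q,S_n)\|_1=2\alpha_u(q,S_n).$$
It follows that
$$\|\mathbb E_u\alpha^u\|_p\le3\|\bar\alpha\|_p,\qquad|F(S_n\setminus\{u\})-F(S_n)|\le4\bar\alpha_u.$$
Jensen's inequality gives $\mathbb E\|\bar\alpha\|_p^p\le\chi_n^{p-1}$.

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $Y$ is a square-integrable function of independent variables, and each $Y_i$ is a square-integrable function of all but the $i$th, then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$. Here it gives $\operatorname{Var}F(S_n)\le16\chi_n$.

For a fixed query, the gap between the largest and the $k$th largest logit tends to zero in probability, for both key distributions. Hence $\mathbb EF(S_n)\to k^{1-p}<\phi$. For large $n$, Chebyshev's and Markov's inequalities now give
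$$\mathbb P\Big(\max_uF(S_n\setminus\{u\})>\phi\Big)\le C\chi_n.$$
We conclude that
$$\mathbb Ee_n\le C\chi_n^{p-1}.\tag{13}$$

For independent queries $q,q'$, we have $\chi_n=\mathbb E\langle\alpha(q,S_n),\alpha(q',S_n)\rangle$. This is at most the probability that their top-$k$ sets intersect.

### D.3 Normalized keys

The spherical cap of measure $n^{-1/2}$ about a query contains at least $k$ keys, except with probability $O(n^{-1/2})$. Two such caps with independent centers meet with probability $O(n^{-1/2})$. Thus $\chi_n=O(n^{-1/2})$, and (13) proves the claim for (C).

### D.4 Gaussian keys

**Intersections.** Fix two query directions at angle $\vartheta\in(0,\pi)$. Let $X,Y$ be the projections of one key on these directions. Let $M$ be the $k$th largest of $n-1$ independent standard normals, independent of that key, and let $\bar\Phi$ be the normal tail function.

The key belongs to both top-$k$ sets with probability at most
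$$\mathbb P\big(M\le\min(X,Y)\big)\le\mathbb P\Big(M\le\frac{X+Y}2\Big)=\mathbb E\,\bar\Phi\Big(\frac{M}{\cos(\vartheta/2)}\Big).$$
The function $e^{x^2/2}\bar\Phi(x)$ is decreasing. On $\{M\ge\sqrt{\log n}\}$, this gives
$$\bar\Phi\Big(\frac{M}{\cos(\vartheta/2)}\Big)\le\bar\Phi(M)\,e^{-M^2\tan^2(\vartheta/2)/2}\le\bar\Phi(M)\,e^{-\vartheta^2(\log n)/8}.$$
The variable $\bar\Phi(M)$ is the $k$th smallest of $n-1$ uniforms, so its mean is $k/n$. A binomial tail bound gives $\mathbb P(M<\sqrt{\log n})=O(n^{-2})$. The density of $\vartheta$ is at most $C\vartheta^{d-2}$. Summing over the $n$ keys,
$$\chi_n\le C\int_0^\pi\vartheta^{d-2}e^{-\vartheta^2(\log n)/8}\,d\vartheta+\frac Cn\le C(\log n)^{-(d-1)/2}.$$
With (13), this is the required bound on $\mathbb Ee_n$.

**Live tokens.** For fixed $d\ge2$, the convex hull of $m$ independent standard Gaussian points has $O((\log m)^{(d-1)/2})$ facets in expectation (Rényi and Sulanke, 1963; Raynaud, 1970). The hull is almost surely simplicial, so the same bound holds for vertices.

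We apply the sampling argument of Clarkson and Shor (1989). If $v$ is live at time $n$, then in some direction at most $k-1$ other keys of $S_n$ score at least as high as $v$. Keep each key independently with probability $1/2$. With probability at least $2^{-k}$, the key $v$ is kept and these rivals are discarded. In that case $v$ is a vertex of the hull of the kept keys. Hence
$$\mathbb EN_n\le2^kC(\log n)^{(d-1)/2}.$$
This completes the proof of Lemma D.1. ∎

## E Proofs for Section 4.5

**Proof of Theorem 7.** Suppose that $\gamma>\gamma_k$, and take $p\in(1,p_*)$. Then $\Lambda(p)<0$, so some $\phi\in(k^{1-p},1]$ satisfies the hypothesis of Proposition 5. Combine that proposition with Lemmas 2 and D.1. If $a=\infty$, we obtain $\sup_t\mathbb E|\log W_t|<\infty$. If $a<\infty$, we obtain
$$\mathbb E|\log W_t|\le C+C\sum_{n=2}^t\frac1{n(\log n)^{a(p-1)}}.\tag{14}$$

If $\zeta<0$, choose $p$ with $a(p-1)>1$. The sum converges, which proves part 1.

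If $\zeta\ge0$, the right side of (14) is $O((\log t)^{1-a(p-1)})$. Letting $p\uparrow p_*$ gives $|\log W_t|\le(\log t)^{\zeta+o(1)}$. Theorem 4 gives the reverse bound, which proves part 2.

For part 3, Theorem 4 gives the loss of the tail and the upper bound on $K_{t,0}$. For the lower bound, use the same rows for every gain. Then $K_{t,0}(\gamma)$ is a polynomial in $\gamma$ with nonnegative coefficients, so
$$g_t(s)=\frac{\log K_{t,0}(e^s)}{\log t}$$
is convex. By parts 1 and 2, $g_t(s)\to e^s-1$ for each $s\in(\log\gamma_k,0)$. If $\log\gamma\le\log\gamma_k<s_1<s_2<0$, convexity gives
$$g_t(\log\gamma)\ge g_t(s_1)+\frac{g_t(s_2)-g_t(s_1)}{s_2-s_1}\,(\log\gamma-s_1).$$
Let $t\to\infty$, and then let $s_1,s_2\downarrow\log\gamma_k$. The right side tends to
$$\gamma_k-1+\gamma_k\log(\gamma/\gamma_k)=-\gamma_k\log(k/\gamma).$$
This proves part 3. ∎

**Proof of Corollary 9.** Every monomial of $K_{t,0}(\gamma)$ has degree at least $D_t$. Hence every secant slope of $g_t$ is at least $D_t/\log t$. The secants used above give $D_t\le(\gamma_k+o(1))\log t$.

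For the reverse bound, replace each row by the uniform distribution on its support. The new rule is position-free and has the same routes. At gain $\gamma_k$, its kernel satisfies $K_{t,0}\ge(\gamma_k/k)^{D_t}$. Theorem 1 and Markov's inequality give $K_{t,0}\le t^{\gamma_k-1+o(1)}$. Since $1-\gamma_k=\gamma_k\log(k/\gamma_k)$, it follows that $D_t\ge(\gamma_k-o(1))\log t$. ∎
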